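\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round,authoryear]{natbib}
\usepackage[margin=1.15in]{geometry}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathsf Z}
\renewcommand{\SS}{\mathsf S}
\newcommand{\pP}{\mathscr P}
\newcommand{\hH}{\mathscr H}
\newcommand{\fF}{\mathscr F}
\newcommand{\1}{\mathbf 1}
\newcommand{\diff}{\mathop{}\!\mathrm d}
\renewcommand{\epsilon}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]

\begin{document}

\title[General Priors and Sharp Conditions]{Optimal Savings under Transition Uncertainty: General Priors and Sharp Conditions}
\author{Claude}
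\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper considers a saver who learns the transition matrix of a finite Markov chain by Bayes' rule. Ma and Zhang (2026) treat finitely many candidate matrices dominated by one stable monotone matrix. We allow any prior on any compact set of matrices and use no order structure. Under standard moment conditions, time iteration converges globally if and only if each candidate, taken separately, has a long-run discounted return below one. Its limit is then the unique overtaking optimum whenever expected cumulative discount factors are bounded. Under Inada conditions and unbounded income, this bound is also necessary. When marginal utility is infinite at zero and decays like a power, a condition on a fractional moment of returns suffices on a smaller candidate space. Finally, for constant relative risk aversion $\gamma<1$, long-run discounting, and candidates with positive entries, we characterize the priors for which an optimum exists. If the prior is carried by stable candidates and gives mass of order $y^\nu$ to those whose relevant spectral radius is within $y$ of one, an optimum exists exactly when $\nu>\gamma$.
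\end{abstract}

\maketitle

\section{Introduction}

A household that does not know how long booms and recessions last must save while it learns. Its posterior then becomes a state variable, and the usual impatience conditions, which refer to a single known law of motion, no longer apply directly. One would like to know which beliefs are compatible with an optimal savings policy, and when the standard algorithm finds that policy.

\citet{MZ} address these questions in a model where a finite Markov chain drives discounting, returns, and income. Their main result, Theorem~2.1, states that time iteration has a unique fixed point, that this fixed point is optimal, and that the iteration converges globally. The proof requires finitely many candidate transition matrices, discount factors and returns that increase with the state, and an irreducible monotone matrix that dominates all candidates. Under that matrix, both expected discount factors and expected discounted returns must decay geometrically. These requirements exclude Dirichlet priors. They can also fail for two well behaved candidates that differ in persistence.

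This paper replaces them with sharp conditions, for arbitrary priors on a compact set of candidates. Let $r_\alpha$ be the largest long-run growth factor of $\EE\prod_t\beta_tR_t^\alpha$ among the candidates, where $\beta_t$ is the discount factor and $R_t$ the gross return. Keeping the moment assumptions of \citet{MZ}, we make three contributions.

First, time iteration converges globally if and only if $r_1<1$, and we compute the exact Lipschitz constant of every iterate. Given $r_1<1$, the limit is optimal among all history dependent plans whenever $\EE\,\beta_1\cdots\beta_t$ is bounded in $t$. The undiscounted problem is therefore covered. Under Inada conditions and unbounded income, no optimal plan exists when this bound fails.

Second, we go beyond $r_1<1$. If $u'(0)=\infty$ and $u'(c)=O(c^{\alpha-1})$ at infinity for some $\alpha\in(0,1)$, then $r_\alpha<1$ gives the same existence, optimality, and convergence results on a smaller candidate space. In particular, with a constant discount factor below one and constant relative risk aversion (CRRA) $\gamma\ge1$, every prior is admissible, however high returns are.

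Third, for CRRA utility with $\gamma<1$, $r_0<1$, and candidates with positive entries, we decide existence prior by prior. Here transition uncertainty has an effect with no counterpart under full information. The agent can be certain that the true model admits an optimal plan and yet have no optimal plan.

We also correct the treatment of the case $u'(0)<\infty$, in which the first order condition used by \citet{MZ} can select a suboptimal policy.

\subsection*{Related Literature}

Time iteration is due to \citet{Coleman}, and the marginal utility metric to \citet{LS}. For a known transition matrix, \citet{MST20} prove optimality and convergence under $r_0<1$ and $r_1<1$. \citet{MSoT} obtain the fixed point from $r_1<1$ alone. \citet{MT26} bound the rate of convergence by $r_1$ and use $r_0<1$ for optimality. These two papers allow preference shocks and wealth in utility, respectively, which we do not consider. Neither involves learning.

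Value function methods give existence without $r_1<1$ in several cases. \citet{MST22} do so for utility bounded above. For a known matrix and $\gamma<1$, \citet{Toda23} uses a spectral condition on $\beta\max\{1,R^{1-\gamma}\}$, and shows that without income the threshold for a finite value is $r_{1-\gamma}=1$. The recursion in Section~\ref{s:prior} is the Bayesian form of one studied by \citet{Toda19} and \citet{MT21}, and the proof of Theorem~\ref{t:nec}(2) borrows the latter's idea of passing to large wealth in the Euler equation. \citet{PSY} give a general theory of Bellman operators under long-run discounting.

Our optimality proof uses the value loss method of undiscounted growth theory \citep{Gale,KM}. That Bayesian uncertainty can make CRRA expected utility infinite is known from \citet{Geweke} and \citet{Weitzman}. Their mechanism is a fat-tailed one-period predictive distribution, whereas in Section~\ref{s:prior} every finite horizon problem has a finite value.

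Section~\ref{s:or} presents the model, the main theorem, and its converse. Section~\ref{s:prior} characterizes admissible priors. Section~\ref{s:ex} gives examples. The appendices contain the proofs.

\section{Optimality Results}\label{s:or}

\subsection{Problem Statement}

The agent chooses consumption $c_t$ out of wealth $w_t$ to
\begin{align*}
&\text{maximize} && \EE\sum_{t\ge0}B_tu(c_t),\qquad B_t:=\beta_1\cdots\beta_t,\quad B_0:=1,\\
&\text{subject to} && w_{t+1}=R_{t+1}(w_t-c_t)+Y_{t+1},\qquad 0\le c_t\le w_t.
\end{align*}
Here $(\beta_t,R_t,Y_t)=(\beta,R,Y)(Z_t,\epsilon_t)$ for measurable functions $\beta,R,Y$. The state $Z_t$ lies in a set $\ZZ$ with $M<\infty$ elements, and $\{\epsilon_t\}$ is {\sc iid}. We write $\EE_z$ for integration over $\epsilon$ with the state fixed at $z$. The following two assumptions are maintained throughout.

\begin{assumption}\label{a:u}
The function $u:[0,\infty)\to\RR\cup\{-\infty\}$ is continuous. It is continuously differentiable on $(0,\infty)$, where $u'$ is positive and strictly decreasing.
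\end{assumption}

\begin{assumption}\label{a:mom}
We have $\beta>0$, $R>0$, $Y\ge0$, and, for all $z\in\ZZ$,
\[
\EE_z\big[\beta(1+R)(1+u'(Y))+\beta Y\big]<\infty .
\]
\end{assumption}

The values $u'(0)$ and $u'(\infty)$ are understood as limits. If $u'(0)=\infty$, then $Y>0$ almost surely and the wealth space is $(0,\infty)$. Otherwise it is $[0,\infty)$. Let $I$ be the inverse of $u'$, extended by $I=0$ on $[u'(0),\infty]$. Monotonicity is meant in the weak sense unless stated otherwise, and $\asymp$ means that a ratio is bounded above and away from zero.

\subsection{Unknown Transition Probability and Learning}

Let $\pP$ be a nonempty compact set of transition matrices on $\ZZ$. Let $\Theta$ be the set of Borel probability measures on $\pP$ with the weak topology, which is compact and metrizable. An agent with prior $\theta$ believes that $P$ is drawn from $\theta$ and that $\{Z_t\}$ is then a Markov chain with matrix $P$, all independently of $\{\epsilon_t\}$. The subjective probability of a move from $z$ to $\hat z$, and the posterior after that move, are
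\[
P_\theta(z,\hat z):=\int P(z,\hat z)\,\theta(\diff P),\qquad
\hat\theta(\diff P):=\frac{P(z,\hat z)\,\theta(\diff P)}{P_\theta(z,\hat z)} .
\]
We set $\hat\theta=\theta$ if the denominator is zero. Hats denote next period values, $\theta_t$ is the date $t$ posterior, and $\EE_{z,\theta}$ is the subjective expectation given $(Z_0,\theta_0)=(z,\theta)$. The set of states $(w,z,\theta)$ is denoted by $\SS$.

For $\alpha\in[0,1]$, let $D_\alpha$ be the diagonal matrix with entries $D_\alpha(z):=\EE_z\beta R^\alpha$, and put
\[
(K_\alpha b)(z,\theta):=\EE_{z,\theta}\,\hat\beta\hat R^\alpha b(\hat Z,\hat\theta),\qquad
f_{\alpha,t}(z,\theta):=(K_\alpha^t1)(z,\theta)=\EE_{z,\theta}\prod_{i=1}^t\beta_iR_i^\alpha .
\]
With $r(\cdot)$ the spectral radius and $\|\cdot\|$ the maximum row sum norm, define
\[
r_\alpha:=\max_{P\in\pP}r(PD_\alpha),\qquad a_{\alpha,t}:=\max_{P\in\pP}\|(PD_\alpha)^t\|.
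\]

\begin{proposition}[Growth rates under learning]\label{p:mix}
For $\alpha\in[0,1]$,
\begin{equation}\label{e:mix}
f_{\alpha,t}(z,\theta)=\int\big((PD_\alpha)^t\1\big)(z)\,\theta(\diff P).
\end{equation}
Moreover, $\max_{z,\theta}f_{\alpha,t}(z,\theta)=a_{\alpha,t}\ge r_\alpha^t$ and $a_{\alpha,t}^{1/t}\to r_\alpha$. If every $P\in\pP$ is irreducible, then $f_{\alpha,t}(z,\theta)\asymp\int r(PD_\alpha)^t\theta(\diff P)$, uniformly in $(t,z,\theta)$.
\end{proposition}

Although beliefs move every period, \eqref{e:mix} contains no products of different candidates. This is why no dominating matrix is needed.

\subsection{Optimality: Definitions}

Fix an initial state. A \emph{plan} is a process $c=\{c_t\}$ that satisfies the constraints and is adapted to the history $\fF_t$ of states and innovations. Put
\[
V_L(c):=\EE\sum_{t=0}^LB_tu(c_t)\in[-\infty,\infty).
\]
Following the overtaking criterion \citep{Brock}, a plan $c^o$ is \emph{optimal} if every $V_L(c^o)$ is finite and
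\[
\limsup_{L\to\infty}\,[V_L(c)-V_L(c^o)]\le0\quad\text{for every plan }c.
\]
Plans that agree almost surely are identified. \citet{MZ} compare only stationary policies, so our notion is more demanding than theirs.

We iterate on the marginal value of wealth. For $\alpha\in(0,1]$, let $\hH_\alpha$ be the set of continuous $h:\SS\to\RR$ that decrease in $w$ and satisfy
\begin{equation}\label{e:class}
u'(w)\le h(w,z,\theta)\le u'(w)+C(1+w)^{\alpha-1}
\end{equation}
for some constant $C$. Then $\hH_\alpha\subset\hH_1$, and $\hH_1$ is complete under $\rho(h,\bar h):=\sup_{\SS}|h-\bar h|$. For $h\in\hH_1$, the marginal value of saving $s\ge0$ is
\[
g_h(s,z,\theta):=\EE_{z,\theta}\,\hat\beta\hat R\,h(\hat Rs+\hat Y,\hat Z,\hat\theta).
\]
The \emph{time iteration operator} is
\begin{equation}\label{e:T}
Th(w,z,\theta):=\min_{0\le\xi\le w}\max\{u'(\xi),\,g_h(w-\xi,z,\theta)\}.
\end{equation}
Lemma~\ref{l:basic} shows that $T$ maps $\hH_1$ into itself and that \eqref{e:T} encodes the first order conditions. When $u'(0)=\infty$, the map $h\mapsto I\circ h$ turns $(\hH_1,\rho,T)$ into the candidate space, metric, and operator of \citet{MZ}. When $u'(0)<\infty$, their operator corresponds to $\min\{Th,u'(0)\}$. Section~\ref{ss:corner} explains why we remove this truncation.

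\subsection{Optimal Policy}

The key assumption involves an exponent $\alpha\in(0,1]$.

\begin{assumption}\label{a:key}
The following conditions hold:
\begin{enumerate}
\item Either $\alpha=1$, or else $u'(0)=\infty$ and $u'(c)=O(c^{\alpha-1})$ as $c\to\infty$.
\item $r_\alpha<1$.
\end{enumerate}
\end{assumption}

\begin{theorem}[Existence, uniqueness, and computability]\label{t:main}
Under Assumptions~\ref{a:u}--\ref{a:key}:
\begin{enumerate}
\item $T$ maps $\hH_\alpha$ into itself and has a unique fixed point $h^*$ there.
\item From every initial state with $\sup_tf_{0,t}(z,\theta)<\infty$, the policy $c^*:=I\circ h^*$ generates the unique optimal plan.
\item For all $h\in\hH_\alpha$, we have $\rho(T^kh,h^*)\to0$.
\end{enumerate}
If $\alpha=1$, or if $u'$ is Lipschitz on $[x,\infty)$ for every $x>0$, then also
\[
\limsup_{k\to\infty}\rho(T^kh,h^*)^{1/k}\le r_\alpha^{1/(2-\alpha)}\qquad(h\in\hH_\alpha).
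\]
\end{theorem}

Assumptions 2.1--2.3 of \citet{MZ}, all of which their proof uses, imply $r_0<1$ and $r_1<1$ by their Proposition~A.1. Their setting is thus a special case of $\alpha=1$. H\"older's inequality gives $r_\alpha\le r_0^{1-\alpha}r_1^\alpha$, so when $r_0\le1$ the condition $r_\alpha<1$ is weaker than $r_1<1$.

The next theorem shows that the conditions are sharp. We say that \emph{income is unbounded} if, for all $z$ and $y$, the event $Y(z,\epsilon)>y$ has positive probability.

\begin{theorem}[Necessity]\label{t:nec}
Under Assumptions~\ref{a:u}--\ref{a:mom}:
\begin{enumerate}
\item The smallest Lipschitz constant of $T^k$ on $(\hH_1,\rho)$ is $a_{1,k}$. If some $h^*\in\hH_1$ satisfies $\rho(T^kh,h^*)\to0$ for all $h\in\hH_1$, then $r_1<1$.
\item Let $\alpha\in(0,1)$, $u'(0)=\infty$, and $u'(c)\asymp c^{\alpha-1}$ as $c\to\infty$. If $T$ has a fixed point in $\hH_\alpha$, then $r_\alpha<1$.
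\item Let Assumption~\ref{a:key} hold, let $u'(0)=\infty$ and $u'(\infty)=0$, and let income be unbounded. If $\sup_tf_{0,t}(z,\theta)=\infty$, then no plan is optimal from $(w,z,\theta)$.
\end{enumerate}
\end{theorem}

Combining the two theorems with the last claim of Proposition~\ref{p:mix} gives the following characterization.

\begin{corollary}[Exact conditions]\label{c:iff}
Suppose that $u'(0)=\infty$, $u'(\infty)=0$, income is unbounded, and every candidate is irreducible. Let $\alpha=1$, or let $\alpha\in(0,1)$ and $u'(c)\asymp c^{\alpha-1}$ as $c\to\infty$. Then $T$ has a fixed point in $\hH_\alpha$ that attracts all of $\hH_\alpha$ and yields an optimal plan from every initial state if and only if
\[
r(PD_\alpha)<1\quad\text{and}\quad r(PD_0)\le1\qquad\text{for all }P\in\pP .
\]
\end{corollary}

\section{Admissible Priors}\label{s:prior}

Corollary~\ref{c:iff} concerns all priors on $\pP$ at once. We now ask whether an optimal plan exists for one given prior. In this section utility is CRRA, with $u'(c)=c^{-\gamma}$, and $r_0<1$.

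Suppose first that $\gamma\ge1$. Then Assumption~\ref{a:key}(1) holds for every $\alpha\in(0,1]$. As $\alpha\downarrow0$, dominated convergence gives $D_\alpha\to D_0$, and hence $r_\alpha\to r_0$. Theorem~\ref{t:main} therefore applies to every prior.

For $\gamma<1$, set $\alpha=1-\gamma$ and define functions of $(z,\theta)$ by
\begin{equation}\label{e:x}
x_0=1,\qquad x_{k+1}=\big(1+(K_\alpha x_k)^{1/\gamma}\big)^\gamma .
\end{equation}
Put $h_k:=T^ku'$. Both recursions preserve order, so both sequences increase with $k$. Denote their limits by $x_\infty$ and $h_\infty$.

\begin{theorem}[Existence for a given prior]\label{t:prior}
Let $\gamma\in(0,1)$ and $r_0<1$, and let every $P\in\pP$ have positive entries. For each $\theta\in\Theta$, exactly one of the following holds.
\begin{enumerate}
\item For all $(w,z)$, both $x_\infty(z,\theta)$ and $h_\infty(w,z,\theta)$ are finite, and $I\circ h_\infty$ generates the unique optimal plan from $(w,z,\theta)$.
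\item For all $(w,z)$, both $x_\infty(z,\theta)$ and $h_\infty(w,z,\theta)$ are infinite, and no plan is optimal from $(w,z,\theta)$.
\end{enumerate}
\end{theorem}

The recursion \eqref{e:x} involves neither wealth nor income, so neither matters for existence. The next result gives tests in terms of the prior alone.

\begin{proposition}[Tail test]\label{p:tail}
In the setting of Theorem~\ref{t:prior}, write $\lambda(P):=r(PD_{1-\gamma})$.
\begin{enumerate}
\item If $\theta\{\lambda<1\}=1$ and $\int(1-\lambda)^{-\gamma}\diff\theta<\infty$, an optimal plan exists.
\item If $\sum_t\big(\int\lambda^t\diff\theta\big)^{1/\gamma}=\infty$, none exists. This includes the case $\theta\{\lambda\ge1\}>0$.
\item If $\theta\{\lambda<1\}=1$ and $\theta\{\lambda>1-y\}\asymp y^\nu$ as $y\downarrow0$, an optimal plan exists if and only if $\nu>\gamma$.
\end{enumerate}
\end{proposition}

By (1) and (2), a finitely supported prior in this setting admits an optimum exactly when each model in its support does. By (3), this equivalence does not extend to priors under which almost every model admits an optimum.

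We end with priors of full support, such as independent Dirichlet priors on the rows of $P$.

\begin{proposition}[Priors with full support]\label{p:full}
Let the support of $\theta$ be the set of all transition matrices, and let $\max_z\EE_z\beta<1$. A unique optimal plan exists if $\gamma\ge1$, or if $\gamma<1$ and $\max_z\EE_z\beta R^{1-\gamma}<1$. None exists if $\gamma<1$ and $\max_z\EE_z\beta R^{1-\gamma}>1$.
\end{proposition}

For such priors we do not settle the case in which $\gamma<1$ and the last maximum equals one.

\section{Examples}\label{s:ex}

In each example, $\ZZ=\{1,2\}$ and $\beta<1$ is constant.

\subsection{Uncertainty about Persistence}

Let $D_1=\diag(1/2,5/4)$, and write $p=P(1,2)$ and $q=P(2,1)$. The $(1,1)$ entry of $PD_1$ is below one, and its characteristic polynomial takes the value $(5q-1-p)/8$ at one. Hence $r(PD_1)<1$ if and only if $5q>1+p$. The two candidates $(p,q)=(1/10,1/4)$ and $(1/2,2/5)$ pass this test, so Theorem~\ref{t:main} applies with $\alpha=1$.

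The argument of \citet{MZ} rests on a positive vector $x$ with $PD_1x<x$ for every candidate. Such a vector would also serve the matrix $(p,q)=(1/2,1/4)$, which takes one row from each candidate. That matrix fails the test, so no such vector exists.

\subsection{Solvable Models and an Unsolvable Mixture}

Let $\gamma<1$ and $D_{1-\gamma}=\diag(d_1,d_2)$ with $d_1<1<d_2$. Let both rows of $P_q$ equal $(1-q,q)$. Then $\lambda(P_q)=(1-q)d_1+qd_2$, which equals one at some $\bar q\in(0,1)$. Give $q$ a density proportional to $(\bar q-q)^{\nu-1}$ on $(\bar q/2,\bar q)$. An agent who was told $q$ would almost surely have an optimal plan. By Proposition~\ref{p:tail}, an agent who must learn $q$ has one only if $\nu>\gamma$.

\subsection{Finite Marginal Utility at Zero}\label{ss:corner}

Let $u(c)=\log(1+c)$, $Y=0$, $\beta=1/2$, and $(R(1),R(2))=(1,16/5)$. Take the single candidate
\[
P=\begin{bmatrix}3/4&1/4\\1/2&1/2\end{bmatrix},\qquad\text{so that}\qquad
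PD_1=\begin{bmatrix}3/8&2/5\\1/4&4/5\end{bmatrix}.
\]
This $P$ is irreducible and monotone, and $r(PD_1)<1$. All assumptions of \citet{MZ} hold.

Under their truncated operator, next period's marginal value at zero wealth is $u'(0)=1$. Since $3/8+2/5<4/5=u'(1/4)$, their policy consumes everything at $(w,z)=(1/4,1)$, and nothing thereafter. Suppose instead that the agent saves a small amount and consumes the proceeds at the next visit to state~1. By monotone convergence, the marginal gain is
\[
\frac38+\frac25\cdot\frac{1}{1-4/5}\cdot\frac14=\frac78>\frac45 .
\]
If the amount saved is irrational, wealth never returns to $1/4$, so this deviation is itself a stationary policy. Part (2) of their Theorem~2.1 therefore fails here. In state~2 the marginal value of wealth exceeds $u'(0)$, and truncation discards the excess.

\appendix

\section{Proof of Section~\ref{s:or} Results}

We suppress the arguments $(z,\theta)$ or $(Z_t,\theta_t)$ when they are clear. The letter $C$ denotes a finite constant that may change from line to line. We write $R_{j,t}:=R_{j+1}\cdots R_t$ and $h_k:=T^ku'$.

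\begin{proof}[Proof of Proposition~\ref{p:mix}]
Conditioning on $P$ and on the path of states gives \eqref{e:mix}. Its maximum over $(z,\theta)$ is attained at a point mass and equals $a_{\alpha,t}$, which is at least $r_\alpha^t$.

Fix $\lambda>r_\alpha$. By Gelfand's formula, each $P$ has an $n$ with $\|(PD_\alpha)^n\|<\lambda^n$, and this inequality persists near $P$. Take a finite subcover of $\pP$, and let $m$ be the product of the corresponding integers. Then $a_{\alpha,m}\le\lambda^m$. Since $a_{\alpha,t}$ is submultiplicative in $t$, we get $\limsup a_{\alpha,t}^{1/t}\le\lambda$.

If $P$ is irreducible, let $\phi_P$ be the right Perron vector of $PD_\alpha$ with smallest entry one. It is continuous in $P$. When all candidates are irreducible, compactness gives
\begin{equation}\label{e:perron}
\1\le\phi_P\le C\1\qquad(P\in\pP).
\end{equation}
Applying $(PD_\alpha)^t$ to these inequalities proves the last claim.
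\end{proof}

\begin{lemma}[Self-mapping and first order conditions]\label{l:basic}
Let $h\in\hH_1$.
\begin{enumerate}
\item The function $g_h$ is bounded, continuous, and decreasing in $s$. Moreover, $Th\in\hH_1$ and $Th(w)\le\max\{u'(w),g_h(0)\}$.
\item Put $\xi=I(Th(w))$ and $s=w-\xi$. Then $Th(w)\ge u'(\xi)$, with equality if $\xi>0$, and $Th(w)\ge g_h(s)$, with equality if $s>0$. Both $\xi$ and $s$ increase with $w$, so both are $1$-Lipschitz in $w$.
\item Put $W_h(s):=\int_0^sg_h(x)\diff x$ and $J_h(w):=\max_{0\le x\le w}\{u(x)+W_h(w-x)\}$. Then $\xi$ is the unique maximizer, and $J_h'=Th$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The integrand defining $g_h$ is at most $\hat\beta\hat R(u'(\hat Y)+C)$. Write $g_h$ as a sum over $\hat z$. Where $P_\theta(z,\hat z)>0$, the posterior is continuous in $\theta$, so the corresponding term is continuous by dominated convergence. Where $P_\theta(z,\hat z)=0$, the term is continuous because it is everywhere at most $CP_\theta(z,\hat z)$. Monotonicity of $g_h$ is clear.

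Now $Th(w)=\min_{x\in[0,1]}\max\{u'(xw),g_h((1-x)w)\}$. The objective is jointly continuous into $(0,\infty]$ and decreasing in $w$, so $Th$ is continuous and decreasing in $w$. The objective is at least $u'(w)$, and $x=1$ gives the upper bound.

(2) If $g_h(0)\le u'(w)$, the minimum in \eqref{e:T} is $u'(w)$ and $\xi=w$. Otherwise, if $g_h(w)\ge u'(0)$, the minimum is $g_h(w)$ and $\xi=0$. In the remaining case, the strictly decreasing function $u'(x)-g_h(w-x)$ has a zero in $(0,w)$. The minimum is attained there, and this zero is $\xi$. The stated inequalities hold in each case.

Since $Th$ decreases, $\xi$ increases. Suppose that $w<w'$ but $s>s'$. Then $s>0$ and $\xi'>\xi$, which gives the contradiction
\[
Th(w)=g_h(s)\le g_h(s')\le Th(w')=u'(\xi')<u'(\xi)\le Th(w).
\]

(3) By concavity and (2), all $\xi',s'\ge0$ satisfy
\[
u(\xi')+W_h(s')\le u(\xi)+W_h(s)+Th(w)(\xi'+s'-w).
\]
Hence $\xi$ is a maximizer, unique by strict concavity, and $J_h(w')\le J_h(w)+Th(w)(w'-w)$. Exchanging $w$ and $w'$ and using continuity of $Th$ gives $J_h'=Th$.
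\end{proof}

The first estimate below is the discounting argument of \citet{Blackwell}. The last replaces it when $\alpha<1$. There the agent sets aside a reserve $\eta$ and leaves it invested until the terminal date.

\begin{lemma}[Comparison of iterates]\label{l:comp}
For $h,\bar h\in\hH_1$ and $A>0$,
\begin{equation}\label{e:lip}
\rho(T^kh,T^k\bar h)\le a_{1,k}\,\rho(h,\bar h)\qquad\text{and}\qquad T^k(u'+A)\ge Af_{1,k}.
\end{equation}
If $h$ satisfies \eqref{e:class} with constant $C_1$, then for all $\eta>0$,
\begin{equation}\label{e:reserve}
T^kh(w+\eta)\le T^k\bar h(w)+C_1\eta^{\alpha-1}f_{\alpha,k}.
\end{equation}
\end{lemma}

\begin{proof}
Let $b\ge0$ be a bounded measurable function of $(z,\theta)$. By \eqref{e:T}, $h\le\bar h+b$ implies $Th\le T\bar h+K_1b$, and $h\ge b$ implies $Th\ge K_1b$. Iterating gives \eqref{e:lip}.

For $k=0$, \eqref{e:reserve} follows from \eqref{e:class} and $\bar h\ge u'$. Suppose it holds for $k$. Applying it with reserve $\hat R\eta$ yields
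\[
g_{T^kh}(s+\eta)\le g_{T^k\bar h}(s)+C_1\eta^{\alpha-1}f_{\alpha,k+1}.
\]
The minimizer that defines $T^{k+1}\bar h(w)$ is feasible at $w+\eta$. Using it there gives \eqref{e:reserve} for $k+1$.
\end{proof}

\begin{lemma}[Uniform bounds]\label{l:bound}
Let Assumption~\ref{a:key} hold with $\alpha<1$. For each $C_1$ there is a $C_2$ with the following property. If $h\in\hH_\alpha$ satisfies \eqref{e:class} with constant $C_1$, then every $T^kh$ satisfies \eqref{e:class} with constant $C_2$, and
\[
g_{T^kh}(s)\le C_2\min\{1,s^{\alpha-1}\}\qquad(k\ge0).
\]
\end{lemma}

\begin{proof}
Write $g_k=g_{T^kh}$. Treating $x\ge1$ and $x<1$ separately, we find $C_0$ with
\[
u'(x+y)\le C_0(1+u'(y))\,x^{\alpha-1}\qquad(x,y>0).
\]
Choose $q\in(0,1)$ with $q^{\alpha-1}r_\alpha<1$. By Proposition~\ref{p:mix}, $b:=\sum_{t\ge0}q^{(\alpha-1)t}f_{\alpha,t}$ is bounded, and $b=1+q^{\alpha-1}K_\alpha b$. Put
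\[
A:=\big(C_0(1-q)^{\alpha-1}+C_1\big)\max_z\EE_z\beta R^\alpha(1+u'(Y)).
\]
We claim that $g_k(s)\le Ab\,s^{\alpha-1}$ for $s>0$. For $k=0$ this follows from \eqref{e:class} and $b\ge1$. Saving $q\hat Rs$ in \eqref{e:T} gives
\[
T^{k+1}h(\hat Rs+\hat Y,\hat Z,\hat\theta)\le u'\big((1-q)\hat Rs+\hat Y\big)+g_k(q\hat Rs,\hat Z,\hat\theta).
\]
Multiply by $\hat\beta\hat R$ and take expectations. The claim for $k$ then yields $g_{k+1}(s)\le A(1+q^{\alpha-1}K_\alpha b)s^{\alpha-1}$, which is the claim for $k+1$. Taking $\xi=w/2$ in \eqref{e:T}, we obtain
\[
T^{k+1}h(w)\le m(w):=u'(w/2)+A(\sup b)(w/2)^{\alpha-1}.
\]

Let $G_k:=\sup g_k$, so that $T^{k+1}h\le u'+G_k$. Since $Y>0$ almost surely, there is $y_0>0$ with $\max_z\EE_z\beta R\1\{Y<y_0\}\le1/2$. Then
\[
G_{k+1}\le\max_z\EE_z\beta R\,[u'(Y)+m(y_0)]+G_k/2 .
\]
Hence $G:=\sup_kG_k$ is bounded in terms of $C_1$ and the primitives. Finally, $T^{k+1}h-u'\le\min\{G,m(w)\}$, and $m(w)=O(w^{\alpha-1})$ at infinity.
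\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}, except part (2)]
For $\alpha=1$, use \eqref{e:lip}, Proposition~\ref{p:mix}, and Banach's theorem for an iterate of $T$.

Let $\alpha<1$. Lemma~\ref{l:bound} shows that $T\hH_\alpha\subset\hH_\alpha$. Let $h,\bar h\in\hH_\alpha$ satisfy \eqref{e:class} with constant $C_1$. Put $\underline c:=I(C_2)>0$, and let $\omega$ be the modulus of continuity of $u'$ on $[\underline c/2,\infty)$, where $u'$ is uniformly continuous. Fix $k\ge1$ and $\eta\in(0,\underline c/2)$.

If $w\le\underline c$, Lemma~\ref{l:basic}(1) gives $T^kh(w)=T^k\bar h(w)=u'(w)$. If $w>\underline c$, then $I\circ T^k\bar h$ is at least $\underline c/2$ at $w-\eta$, and it rises by at most $\eta$ between $w-\eta$ and $w$. Thus $T^k\bar h(w-\eta)\le T^k\bar h(w)+\omega(\eta)$. By \eqref{e:reserve} and symmetry,
\begin{equation}\label{e:conv}
\rho(T^kh,T^k\bar h)\le\omega(\eta)+C_1\eta^{\alpha-1}a_{\alpha,k}.
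\end{equation}

All the functions $h_m$ satisfy \eqref{e:class} with one constant. Taking $(h,\bar h)=(h_m,u')$ in \eqref{e:conv} shows that $\{h_k\}$ is Cauchy. Its limit $h^*$ lies in $\hH_\alpha$ and is a fixed point by \eqref{e:lip}. Taking $\bar h=h^*$ gives convergence and uniqueness. If $\omega(\eta)=O(\eta)$, the choice $\eta=a_{\alpha,k}^{1/(2-\alpha)}$ gives the rate.
\end{proof}

We turn to optimality. Fix an initial state. Let $\tilde w_0=w$ and $\tilde w_{t+1}=R_{t+1}\tilde w_t+Y_{t+1}$. This path bounds wealth under every plan, and $\EE B_t\tilde w_t<\infty$ for each $t$.

\begin{lemma}[Maximal wealth path]\label{l:ui}
If $\alpha\in(0,1]$ and $r_\alpha<1$, then $\EE B_t\tilde w_t^\alpha\le C\max_{j\le t}\EE B_j$ for all $t$. If also $\sup_t\EE B_t<\infty$, then
\[
\lim_{A\to\infty}\limsup_{t\to\infty}\EE B_t\tilde w_t^\alpha\1\{\tilde w_t>A\}=0 .
\]
\end{lemma}

\begin{proof}
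We have $\tilde w_t=wR_{0,t}+\sum_{j=1}^tY_jR_{j,t}$. Subadditivity of $x^\alpha$ and the Markov property give
\[
\EE B_t\tilde w_t^\alpha\le w^\alpha a_{\alpha,t}+\big(\max_z\EE_z\beta Y^\alpha\big)\sum_{j=1}^ta_{\alpha,t-j}\,\EE B_{j-1}.
\]
The first claim follows because $\sum_ta_{\alpha,t}<\infty$.

For $t>m$, write $\tilde w_t=U_t+Q_t$, where $U_t=\sum_{j=t-m+1}^tY_jR_{j,t}$ and $Q_t=\tilde w_{t-m}R_{t-m,t}$. Then
\[
\tilde w_t^\alpha\1\{\tilde w_t>2A\}\le2^\alpha\big(U_t^\alpha\1\{U_t>A\}+Q_t^\alpha\big)
\quad\text{and}\quad\EE B_tQ_t^\alpha\le Ca_{\alpha,m}.
\]
Given the last $m$ states, $(B_t/B_{t-m})U_t^\alpha$ is an integrable function of the last $m$ innovations, and this function does not depend on $t$. There are only $M^m$ such strings of states. Hence $\EE B_tU_t^\alpha\1\{U_t>A\}\le\chi_m(A)\,\EE B_{t-m}$, where $\chi_m(A)\to0$ as $A\to\infty$. Let $A\to\infty$ and then $m\to\infty$.
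\end{proof}

Under Assumption~\ref{a:key}, write $g$, $W$, and $J$ for $g_{h^*}$, $W_{h^*}$, and $J_{h^*}$. Let $(c_t^*,s_t^*,w_t^*)$ be consumption, saving, and wealth under the policy $c^*$. For any plan, put $s_t=w_t-c_t$ and define the \emph{value losses}
\[
\Delta_t:=J(w_t)-u(c_t)-W(s_t)\ge0,\qquad\delta_t:=\EE B_t\Delta_t .
\]
By Lemma~\ref{l:basic}(3), $\Delta_t=0$ if and only if $c_t=c^*(w_t)$.

\begin{lemma}[Value losses]\label{l:loss}
Under Assumption~\ref{a:key}, $V_L(c^*)$ is finite, and every plan satisfies
\begin{equation}\label{e:loss}
V_L(c)-V_L(c^*)=-\sum_{t=0}^L\delta_t+\EE B_L[W(s_L^*)-W(s_L)].
\end{equation}
\end{lemma}

\begin{proof}
We have $0\le W(s)\le Cs$, $u(y)\le J(y)\le u(y)+Cy$, and $|u(y)|\le|u(1)|+u'(y)+u'(1)y$. Therefore $B_tW(s_t)$ and $B_tJ(Y_t)$ are integrable. Since $J'=h^*$, Tonelli's theorem gives
\[
\EE_{z,\theta}\,\hat\beta\,[J(\hat Rs+\hat Y,\hat Z,\hat\theta)-J(\hat Y,\hat Z,\hat\theta)]=W(s,z,\theta).
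\]
Thus $\EE B_tJ(w_t)=\EE B_tJ(Y_t)+\EE B_{t-1}W(s_{t-1})$ for $t\ge1$. Substituting $u(c_t)=J(w_t)-W(s_t)-\Delta_t$ and summing, we get
\[
V_L(c)=J(w_0)+\sum_{t=1}^L\EE B_tJ(Y_t)-\sum_{t=0}^L\delta_t-\EE B_LW(s_L).
\]
Subtract the same identity for $c^*$, whose losses vanish.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}(2)]
Fix a plan $c$. Put $e_t:=(c_t-c^*(w_t))^+\le\tilde w_t$ and $d_t:=(s_t^*-s_t)^+$.

\textbf{Step 1.} We bound the last term of \eqref{e:loss}. Saving under $c^*$ is increasing and $1$-Lipschitz in wealth, so $d_0=e_0$ and $d_t\le R_td_{t-1}+e_t$. Also $g(s)\le Cs^{\alpha-1}$, by Lemma~\ref{l:basic} if $\alpha=1$ and by Lemma~\ref{l:bound} otherwise. As $g$ decreases, $W(s_L^*)-W(s_L)\le W(d_L)\le Cd_L^\alpha$. Therefore
\begin{equation}\label{e:term}
\EE B_L[W(s_L^*)-W(s_L)]\le C\sum_{t=0}^La_{\alpha,L-t}\,\EE B_te_t^\alpha .
\end{equation}
By Lemma~\ref{l:ui}, the right side is bounded in $L$.

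\textbf{Step 2.} We show that $\delta_t\to0$ implies $\EE B_te_t^\alpha\to0$. Fix $\eta,A>0$, and suppose that $e_t\ge\eta$ and $\tilde w_t\le A$. Put $x=c^*(w_t)$. Then $x<w_t$, so $g(w_t-x)\ge u'(x)$ by Lemma~\ref{l:basic}(2). Concavity of $W$ gives
\[
\Delta_t\ge\int_0^{e_t}[u'(x)-u'(x+y)]\diff y\ge
\kappa:=\frac\eta2\min_{0\le x'\le A}\Big[u'\Big(x'+\frac\eta4\Big)-u'\Big(x'+\frac\eta2\Big)\Big]>0 .
\]
Consequently,
\[
\EE B_te_t^\alpha\le\eta^\alpha\,\EE B_t+A^\alpha\delta_t/\kappa+\EE B_t\tilde w_t^\alpha\1\{\tilde w_t>A\}.
\]
Let $t\to\infty$, then $A\to\infty$ using Lemma~\ref{l:ui}, and then $\eta\to0$.

\textbf{Step 3.} If $\sum_t\delta_t=\infty$, then \eqref{e:loss} tends to $-\infty$ by Step~1. Otherwise the right side of \eqref{e:term} tends to zero, by Step~2 and summability of $a_{\alpha,t}$. In both cases,
\[
\limsup_{L\to\infty}\,[V_L(c)-V_L(c^*)]\le-\sum_{t\ge0}\delta_t .
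\]
The right side is strictly negative unless $c$ is the plan generated by $c^*$. That plan is therefore optimal, and no other plan is.
\end{proof}

\begin{lemma}[A necessary condition for optimality]\label{l:nec}
If $u'(0)=\infty$, every optimal plan satisfies $u'(c_t)\ge h_k(w_t,Z_t,\theta_t)$ almost surely for all $t$ and $k$.
\end{lemma}

\begin{proof}
Let $F\in\fF_t$ be contained in $\{c_t\ge1/n\}$, and let $0<\eta<1/(2n)$. On $F$, save an additional $\eta$ at date $t$ and consume the proceeds at $t+1$. The resulting change in $V_L$ is the same for all $L>t$, so it is at most zero. Divide by $\eta$ and let $\eta\downarrow0$. Dominated convergence at date $t$ and Fatou's lemma at date $t+1$ give
\[
\EE B_t\1_F\,\beta_{t+1}R_{t+1}u'(c_{t+1})\le\EE B_t\1_F\,u'(c_t).
\]
Hence $u'(c_t)\ge\EE[\beta_{t+1}R_{t+1}u'(c_{t+1})\mid\fF_t]$, the inequality being trivial where $c_t=0$.

The claim holds for $k=0$ because $c_t\le w_t$. If it holds for $k$ at all dates, then $u'(c_t)\ge g_{h_k}(w_t-c_t)$. Taking $\xi=c_t$ in \eqref{e:T} gives $h_{k+1}(w_t)\le u'(c_t)$.
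\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:nec}]
(1) Evaluating \eqref{e:lip} at $w=1$ gives, for any $\bar h\in\hH_1$,
\[
\rho(T^k(u'+A),\bar h)\ge Aa_{1,k}-\max_{z,\theta}\bar h(1,z,\theta).
\]
Take $\bar h=T^ku'$, divide by $A=\rho(u'+A,u')$, and let $A\to\infty$. This shows that the constant in \eqref{e:lip} cannot be lowered. If $r_1\ge1$, then $a_{1,k}\ge1$ for all $k$. Taking $\bar h=h^*$ and $A$ large then rules out convergence.

(2) Let $h=Th\in\hH_\alpha$ and $c=I\circ h$. Then $u'(c(w))=h(w)\asymp w^{\alpha-1}$ as $w\to\infty$. So there is $\eta\in(0,1)$ with $c(w)\ge\eta w$ for large $w$. For such $w$, Lemma~\ref{l:basic}(2) gives $h(w)\ge g_h((1-\eta)w)$.

Let $\theta$ be the point mass at $P$, which is never revised. Put
\[
\ell(z):=\liminf_{w\to\infty}w^{1-\alpha}h(w,z,\theta)\in(0,\infty).
\]
Fatou's lemma yields $\ell\ge(1-\eta)^{\alpha-1}PD_\alpha\ell$. Hence $r(PD_\alpha)\le(1-\eta)^{1-\alpha}<1$. Choose $P$ to attain $r_\alpha$.

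(3) \textbf{Step 1.} Only $c^*$ can be optimal. By Lemma~\ref{l:nec}, an optimal plan has $c_t\le c^*(w_t)$, so $s_t\ge s_t^*$ by induction. Then \eqref{e:loss} gives $V_L(c^*)-V_L(c)\ge\sum_{t\le L}\delta_t$. Optimality of $c$ forces all losses to vanish.

\textbf{Step 2.} Let $c^j$ be the plan that consumes all wealth at date $j$ and applies the policy $c^*$ at every other date. It never saves more than $s_t^*$. Its only loss occurs at date $j$ and equals $\ell_j:=\EE B_j[J(w_j^*)-u(w_j^*)]<\infty$. By \eqref{e:loss}, the difference $V_L(c^j)-V_L(c^*)$ is zero for $L<j$ and at least $-\ell_j$ for $L>j$. For $L=j$, it equals
\[
\Gamma_j:=\EE B_j[u(w_j^*)-u(c_j^*)].
\]

We show that $\Gamma_j$ is unbounded. If $w>1$ and $w-c^*(w)<1$, then
\[
u'(w-1)>h^*(w)\ge g(1)\ge\min_z\EE_z\beta Ru'(R+Y)>0 .
\]
Since $u'(\infty)=0$, there is a $\bar w>1$ such that saving is at least one whenever $w\ge\bar w$, for all $(z,\theta)$. For such $w$, we have $u(w)-u(c^*(w))\ge u'(w)$.

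Consider the dates $n$ with $\EE B_n=\max_{j\le n}\EE B_j$. Along them, $\EE B_n\to\infty$. By Lemma~\ref{l:ui} and Markov's inequality, there is an $A$ such that $\EE B_n\1\{\tilde w_n\le A\}\ge\EE B_n/2$ at all these dates. On $\{\tilde w_n\le A\}$, we have $Y_{n+1}\le w_{n+1}^*\le R_{n+1}A+Y_{n+1}$. Therefore
\[
\Gamma_{n+1}\ge\tfrac12\,\EE B_n\cdot\min_z\EE_z\big[\beta u'(RA+Y)\1\{Y\ge\bar w\}\big].
\]
The minimum is positive because income is unbounded.

\textbf{Step 3.} Choose $j_1<j_2<\cdots$ with $2^{-k}\Gamma_{j_k}\ge1+\sum_{i<k}2^{-i}\ell_{j_i}$. The constraints are linear, so $c:=\sum_{k\ge1}2^{-k}c^{j_k}$ is a plan. By concavity and Step~2,
\[
V_{j_k}(c)-V_{j_k}(c^*)\ge2^{-k}\Gamma_{j_k}-\sum_{i<k}2^{-i}\ell_{j_i}\ge1
\]
for all $k$. Thus $c^*$ is not optimal either.
\end{proof}

\section{Proof of Section~\ref{s:prior} Results}

Except where stated, $\gamma\in(0,1)$, $\alpha=1-\gamma$, and $u(c)=c^\alpha/\alpha$. Put $\psi(y):=(1+y^{1/\gamma})^\gamma$, so that $x_{k+1}=\psi(K_\alpha x_k)$. The function $\psi$ is increasing and convex, and $\psi(y)\ge y$. By H\"older's inequality and its equality case,
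\begin{equation}\label{e:holder}
\max_{0\le\xi\le w}\{u(\xi)+y\,u(w-\xi)\}=\psi(y)\,u(w).
\end{equation}

\begin{lemma}[Comparison of priors]\label{l:prior}
If $\theta,\theta'\in\Theta$ and $\theta\ge\mu\theta'$ as measures for some $\mu>0$, then $x_k(z,\theta)\ge\mu x_k(z,\theta')$ and $h_k(w,z,\theta)\ge\mu h_k(w,z,\theta')$.
\end{lemma}

\begin{proof}
Necessarily $\mu\le1$, which settles $k=0$. Suppose the claims hold at $k$ for all such triples $(\theta,\theta',\mu)$. Bayes' rule gives $P_\theta(z,\hat z)\hat\theta\ge\mu P_{\theta'}(z,\hat z)\hat\theta'$. The induction hypothesis then gives
\[
P_\theta(z,\hat z)\,x_k(\hat z,\hat\theta)\ge\mu P_{\theta'}(z,\hat z)\,x_k(\hat z,\hat\theta'),
\]
and likewise for $h_k$. So $K_\alpha x_k$ and $g_{h_k}$ satisfy the stated comparison. It passes to $x_{k+1}$ because $\psi(\mu y)\ge\mu\psi(y)$, and to $h_{k+1}$ because $u'\ge\mu u'$.
\end{proof}

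Define the finite horizon values by $v_0=u$ and
\[
v_{k+1}(w,z,\theta)=\max_{0\le\xi\le w}\big\{u(\xi)+\EE_{z,\theta}\,\hat\beta\,v_k(\hat R(w-\xi)+\hat Y,\hat Z,\hat\theta)\big\}.
\]
By induction, $v_k\ge0$ and $v_k/(1+w)$ is bounded. If $v_k'=h_k$, Tonelli's theorem gives $v_{k+1}=J_{h_k}+\EE_{z,\theta}\hat\beta v_k(\hat Y,\hat Z,\hat\theta)$. Lemma~\ref{l:basic}(3) thus shows that $v_k'=h_k$ for all $k$. By backward induction, $v_k$ is the maximum of $V_k$ over all plans. It is attained by a plan $c^k$ that applies the policy $I\circ h_{k-t}$ at each date $t\le k$.

The next lemma is the main step. It bounds the value of future income by a multiple of $x_k$ at the \emph{original} prior. To do so, we sum maximized likelihoods over paths, a device from universal coding \citep{Shtarkov,Csiszar}.

\begin{lemma}[Finite horizon values]\label{l:val}
Under the hypotheses of Theorem~\ref{t:prior}, there is a constant $C$ such that, for all $k$ and all states,
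\begin{gather}
\max_{z'}x_k(z',\theta)\le C\,x_{k+1}(z,\theta),\label{e:harnack}\\
x_k(z,\theta)\,u(w)\le v_k(w,z,\theta)\le x_k(z,\theta)\,(u(w)+C).\label{e:sand}
\end{gather}
\end{lemma}

\begin{proof}
Let $p>0$ be the smallest entry of any candidate. Then $P_\theta(z,z')\ge p$ and $\hat\theta\ge p\theta$. Lemma~\ref{l:prior} gives
\[
x_{k+1}(z,\theta)\ge K_\alpha x_k(z,\theta)\ge p^2D_\alpha(z')\,x_k(z',\theta),
\]
which proves \eqref{e:harnack}.

We have $R^\alpha u(s)\le u(Rs+Y)\le R^\alpha u(s)+u(Y)$. Induction with \eqref{e:holder} therefore yields
\begin{equation}\label{e:split}
0\le v_k(w,z,\theta)-x_k(z,\theta)u(w)\le\sum_{j=1}^k\EE_{z,\theta}\,B_ju(Y_j)\,x_{k-j}(Z_j,\theta_j).
\end{equation}

For a path $\zeta=(z,z_1,\dots,z_j)$, let $\Lambda_\zeta(P)$ be its probability under $P$. Put $\bar\Lambda_\zeta:=\max_{P\in\pP}\Lambda_\zeta(P)$ and $\pi_\zeta:=\int\Lambda_\zeta\diff\theta$. The posterior after $\zeta$ satisfies $\pi_\zeta\theta_j\le\bar\Lambda_\zeta\theta$. By Lemma~\ref{l:prior}, monotonicity in $k$, and \eqref{e:harnack},
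\[
\pi_\zeta\,x_{k-j}(z_j,\theta_j)\le\bar\Lambda_\zeta\,x_{k-1}(z_j,\theta)\le C\bar\Lambda_\zeta\,x_k(z,\theta).
\]
Since $\EE_{z'}\beta u(Y)\le CD_0(z')$ for all $z'$, the $j$-th term in \eqref{e:split} is at most
\[
C\,x_k(z,\theta)\sum_\zeta\bar\Lambda_\zeta\prod_{i=1}^jD_0(z_i).
\]

Group the paths by their matrix of transition counts. There are at most $(j+1)^{M^2}$ groups. All paths in a group have the same likelihood function, and hence a common maximizer $P\in\pP$. The sum over that group is at most $((PD_0)^j\1)(z)\le a_{0,j}$. Because $r_0<1$, the series $\sum_j(j+1)^{M^2}a_{0,j}$ converges. This proves \eqref{e:sand}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:prior}]
By \eqref{e:harnack}, $x_\infty(z,\theta)$ is finite for all $z$ or for none. Given $w$, choose $w'$ with $u(w')=u(w)+C+1$, where $C$ is as in \eqref{e:sand}. Since $v_k$ is concave and nonnegative with derivative $h_k$,
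\[
\frac{x_k}{w'-w}\le h_k(w)\le\frac{u(w)+C}{w}\,x_k .
\]
Thus $h_\infty$ and $x_\infty$ are finite or infinite together.

Suppose they are infinite. Every posterior satisfies $\theta_t\ge p^t\theta$, where $p$ is the smallest entry of any candidate. So $h_\infty(w_t,Z_t,\theta_t)=\infty$ by Lemma~\ref{l:prior}. By Lemma~\ref{l:nec}, an optimal plan never consumes. Such a plan has $V_L=0$, whereas consuming $w$ at once gives $V_L\ge u(w)>0$. Hence no plan is optimal.

Suppose they are finite. Then $v_\infty:=\lim_kv_k(w,z,\theta)<\infty$, and $V_L(c)$ increases to a limit $V_\infty(c)\le v_\infty$ for every plan. We claim that
\[
\sigma_n:=\sup_c\sum_{t>n}\EE B_tu(c_t)\to0 .
\]
We use an averaging argument in the manner of \citet{KS}. If the claim fails, there is $\eta>0$ with $\sigma_n>\eta$ for all $n$. For any $m$, we can then find $m$ plans and $m$ disjoint finite sets of dates such that the $i$-th plan earns more than $\eta$ on the $i$-th set. The average of these plans earns at least $m\cdot m^{-\alpha}\eta$. For large $m$ this exceeds $v_\infty$, a contradiction.

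Let $c^\infty$ be the plan generated by $I\circ h_\infty$. The policies $I\circ h_k$ are $1$-Lipschitz in wealth and converge pointwise to $I\circ h_\infty$. By induction on $t$, we get $c_t^k\to c_t^\infty$ almost surely. Dominated convergence, with bound $B_tu(\tilde w_t)$, gives
\[
V_n(c^\infty)=\lim_kV_n(c^k)\ge v_\infty-\sigma_n .
\]
Hence $V_\infty(c^\infty)=v_\infty$, and $c^\infty$ is optimal. Any optimal plan must also attain $v_\infty$, so strict concavity gives uniqueness.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:tail}]
(1) Let $x_k^P$ denote $x_k$ at the point mass on $P$. We show by induction that $x_k(z,\theta)\le\int x_k^P(z)\,\theta(\diff P)$ for all $(z,\theta)$. If this holds at $k$, Bayes' rule gives $K_\alpha x_k(z,\theta)\le\int(PD_\alpha x_k^P)(z)\,\theta(\diff P)$. Jensen's inequality for $\psi$ completes the step.

If $\lambda=\lambda(P)<1$, put $X:=(1-\lambda)^{-\gamma}\phi_P\ge\1$. Entrywise, $X^{1/\gamma}(1-\lambda^{1/\gamma})\ge1$, so $\psi(PD_\alpha X)=\psi(\lambda X)\le X$. Hence $x_k^P\le X$ for all $k$. By \eqref{e:perron}, $x_\infty(z,\theta)\le C\int(1-\lambda)^{-\gamma}\diff\theta$, and Theorem~\ref{t:prior} applies.

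(2) We show by induction that $x_k\ge\big(\sum_{t=0}^kf_{\alpha,t}^{1/\gamma}\big)^\gamma$. If this holds at $k$, Minkowski's inequality in $\ell^{1/\gamma}$ gives $K_\alpha x_k\ge\big(\sum_{t=0}^kf_{\alpha,t+1}^{1/\gamma}\big)^\gamma$. Applying $\psi$ completes the step. Proposition~\ref{p:mix} now gives $x_\infty(z,\theta)=\infty$, and Theorem~\ref{t:prior} applies.

(3) We have $\int(1-\lambda)^{-\gamma}\diff\theta=\gamma\int_0^\infty\theta\{\lambda>1-y\}\,y^{-\gamma-1}\diff y$, which is finite if $\nu>\gamma$. On the other hand,
\[
\int\lambda^t\diff\theta\ge(1-1/t)^t\,\theta\{\lambda>1-1/t\}\asymp t^{-\nu},
\]
so the series in (2) diverges if $\nu\le\gamma$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:full}]
For any $\alpha\in[0,1]$, we have $r(PD_\alpha)\le\max_zD_\alpha(z)$, with equality when every row of $P$ is concentrated on one maximizing state. Hence $r_\alpha=\max_zD_\alpha(z)$. The existence claims follow from Theorem~\ref{t:main}, with $\alpha$ small if $\gamma\ge1$ and $\alpha=1-\gamma$ otherwise.

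Let $\gamma<1$ and $r_{1-\gamma}>1$. By continuity of the spectral radius and full support, there is a compact set $N$ with $\theta(N)>0$ whose members have all entries at least some $p>0$ and satisfy $r(PD_{1-\gamma})>1$. Put $\theta':=\theta(\cdot\mid N)$. Theorem~\ref{t:prior} and Proposition~\ref{p:tail}(2), applied with $N$ in place of $\pP$, give $h_\infty(\cdot,\cdot,\theta')=\infty$. Every posterior of $\theta$ satisfies $\theta_t\ge p^t\theta(N)\theta'$. By Lemmas~\ref{l:prior} and~\ref{l:nec}, an optimal plan would never consume. As in the proof of Theorem~\ref{t:prior}, this is impossible.
\end{proof}

\end{document}
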